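# Quadratic Convergence for the Simply Constrained Reformulation of KKT Systems under an Index Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei, Fischer, Kanzow and Peng solve the KKT system of a variational inequality by minimizing the Fischer–Burmeister merit function over nonnegative multipliers. They prove quadratic convergence at BD-regular solutions, which are isolated and have linearly independent active gradients. We show that their algorithm, with damping proportional to the norm of the residual, converges Q-quadratically under a weaker condition. The strong second order condition alone suffices, without any constraint qualification or strict complementarity. With one additional convex term in the subproblem, an index error bound suffices. This bound holds at every noncritical KKT point and at every KKT point of an affine problem. Among the damping parameters $\|\Phi\|^\delta$ with $0<\delta\le2$, only $\delta=1$ gives our result for the original algorithm. As in the original quadratic convergence theorem, the derivatives involved are assumed to be locally Lipschitzian.

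**Key words.** KKT conditions, variational inequalities, Fischer–Burmeister function, Levenberg–Marquardt method, nonisolated solutions, noncritical multipliers, quadratic convergence.

**AMS subject classification.** 90C33, 90C30, 65K15.

## 1 Introduction

Throughout, $F:\mathbb R^n\to\mathbb R^n$ has a locally Lipschitzian first derivative, and $h:\mathbb R^n\to\mathbb R^p$, $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitzian second derivatives. For $w=(x,y,z)$ put $L(w):=F(x)+\nabla h(x)y-\nabla g(x)z$. We look for a point in the solution set $S$ of the Karush–Kuhn–Tucker (KKT) system

$$L(w)=0,\qquad h(x)=0,\qquad g(x)\ge0,\quad z\ge0,\quad z^Tg(x)=0. \tag{1}$$

It belongs to the variational inequality for $F$ over $\{x\mid h(x)=0,\ g(x)\ge0\}$, and to a nonlinear program when $F$ is a gradient.

With the Fischer–Burmeister function $\varphi(a,b):=\sqrt{a^2+b^2}-a-b$ from [7], define

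$$\Phi(w):=\big(L(w),\,h(x),\,\varphi(g_1(x),z_1),\dots,\varphi(g_m(x),z_m)\big),\qquad \Psi(w):=\tfrac12\|\Phi(w)\|^2 .$$

Then $S$ is the zero set of $\Phi$. Facchinei, Fischer, Kanzow and Peng [5] replace (1) by

$$\min\ \Psi(w)\quad\text{s.t.}\quad w\in\Omega:=\{(x,y,z)\mid z\ge0\}. \tag{2}$$

They give conditions under which stationary points of (2) lie in $S$, and they solve (2) by a Levenberg–Marquardt method with a line search. Since $\Psi$ is continuously differentiable, all accumulation points are stationary. Their final result [5, Theorem 5.6] gives Q-quadratic convergence if the damping parameter is $O(\|\Phi\|^2)$ and some accumulation point is a BD-regular solution. BD-regularity forces the active gradients to be linearly independent. It therefore fails, even for strongly monotone $F$, as soon as one active constraint is listed twice.

For smooth equations, an error bound can replace nonsingularity [1, 6, 13]. This does not cover degenerate solutions of (1), where $g_i(x)=z_i=0$ for some $i$ and $\Phi$ is not differentiable. At solutions that are both degenerate and nonisolated, quadratic convergence is known for *piecewise smooth* reformulations, by means of the LP-Newton method and its relatives [3, 4]. A piecewise error bound is sufficient there, and so is noncriticality of the multiplier [8]. The natural merit functions of these reformulations, however, are not differentiable.

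Behling, Fischer, Schönefeld and Strasdat [2] took up the question of whether the Fischer–Burmeister function admits a comparable result. With modified subproblems they obtained a rate of at least $3/2$ for degenerate KKT points with nonisolated multipliers. Fischer and Strasdat [9] obtained R-order $4/3$ for the constrained Levenberg–Marquardt method on general complementarity systems, under an index error bound condition. These are the closest results known to us.

We reach order two. Let the damping parameter be $\gamma\|\Phi(w^k)\|$, with any $\gamma>0$. Our main result, Theorem 5.6, has the following two cases.

* The algorithm of [5] converges Q-quadratically near every *strongly noncritical* KKT point (Definition 2.2). This property follows from BD-regularity. It also follows from the strong second order condition alone.
* If one convex term is added to the subproblem, the same conclusion holds under an *index error bound* (Definition 2.3). This covers all noncritical KKT points, and all KKT points of affine problems. Problem (2) and the line search are unchanged, and the subproblem remains a strictly convex quadratic program with simple bounds.

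For complementarity systems in slack form, the standard constrained Levenberg–Marquardt method is Q-quadratic under the index error bound without the additional term (Corollary 5.8).

The choice of damping is essential. For each $\delta\in(1,2]$, the parameter $\|\Phi\|^\delta$ produces sequences of order less than two on a strongly monotone problem (Theorem 5.9). For $\delta=2$, which is allowed in [5], their order is $(3+\sqrt{57})/6\approx1.758$.

Two limitations should be stated. First, the quadratic rate is asymptotic: its constant and the index from which it holds may depend on the sequence. Uniformly near the solution we prove order $5/4$ for the residuals. Second, the index error bound involves more index sets than the piecewise error bound of [8]. The gain over the piecewise smooth methods is that a single descent method for a smooth merit function provides both stationarity of all accumulation points and the quadratic rate.

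Section 2 collects the regularity conditions and the basic estimates. Section 3 treats the stationary points of (2). The algorithm is stated in Section 4 and analyzed in Section 5.

**Notation.** Let $I:=\{1,\dots,m\}$. For a given $w^*\in S$ put

$$I_0:=\{i\mid g_i(x^*)=0\},\qquad I_+:=\{i\mid z_i^*>0\},\qquad I_{00}:=I_0\setminus I_+ .$$

The columns of $\nabla h$ and $\nabla g$ are the gradients of the components, and $\nabla_xL$ is the Jacobian of $L$ with respect to $x$. Norms are Euclidean, and $P_\Omega$ is the projection onto $\Omega$. We write $A\lesssim B$ if $A\le CB$ with a constant $C$ that does not depend on the variable points, on the choice of generalized Jacobians, or on the iteration index. We write $A\asymp B$ if $A\lesssim B\lesssim A$.

## 2 Preliminaries

A weak form of Tseng's inequalities [14] reads

$$\tfrac12|\min\{a,b\}|\le|\varphi(a,b)|\le4|\min\{a,b\}|. \tag{3}$$

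The set $\partial_B\Phi(w)$ consists of all limits of Jacobians of $\Phi$ at differentiability points tending to $w$. A solution $w^*$ is *BD-regular* if all elements of $\partial_B\Phi(w^*)$ are nonsingular. The following facts are [5, Propositions 2.2 and 2.7].

**Proposition 2.1** *The function $\Psi$ is continuously differentiable, and $\nabla\Psi(w)=H^T\Phi(w)$ for every $H\in\partial_B\Phi(w)$. The first $n+p$ rows of $H$ form the Jacobian of $(L,h)$. The row belonging to $\varphi(g_i(x),z_i)$ maps $\Delta w$ to*

$$-\alpha_i\nabla g_i(x)^T\Delta x-\beta_i\Delta z_i .$$

*Here $(1-\alpha_i,1-\beta_i)$ has norm at most one, and it equals $(g_i(x),z_i)/\|(g_i(x),z_i)\|$ if $(g_i(x),z_i)\ne0$.*

In particular,

$$0\le\alpha_i,\beta_i\le2,\qquad \alpha_i+\beta_i\ge\tfrac12,\qquad \varphi(g_i(x),z_i)=-\alpha_ig_i(x)-\beta_iz_i . \tag{4}$$

If $z_i>0$, then $\beta_i\le g_i(x)^2/(2z_i^2)$, and the symmetric bound holds for $\alpha_i$. Together with (3) this gives, for $d:=\|\Phi(w)\|$,

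$$z_i>2d\ \Rightarrow\ \beta_i\le\frac{2d^2}{z_i^2},\qquad\qquad g_i(x)>2d\ \Rightarrow\ \alpha_i\le\frac{2d^2}{g_i(x)^2}. \tag{5}$$

To state the regularity conditions, fix $w^*\in S$ and consider the following system in $(\xi,\eta,\zeta)$:

$$\begin{gathered}\nabla_xL(w^*)\xi+\nabla h(x^*)\eta-\nabla g(x^*)\zeta=0,\qquad \nabla h(x^*)^T\xi=0,\\ \nabla g_i(x^*)^T\xi=0\ \ (i\in I_+),\qquad \zeta_i=0\ \ (i\notin I_0),\\ \zeta_i\ge0,\quad \zeta_i\,\nabla g_i(x^*)^T\xi\le0\ \ (i\in I_{00}).\end{gathered} \tag{6}$$

We also need the sign conditions

$$\nabla g_i(x^*)^T\xi\ge0\quad(i\in I_{00}). \tag{7}$$

**Definition 2.2** *The point $w^*$ is* noncritical *if (6) and (7) together imply $\xi=0$. It is* strongly noncritical *if (6) alone implies $\xi=0$.*

The first notion is standard, see [12]. The two notions coincide if $I_{00}=\emptyset$. Neither requires the multipliers to be unique.

The *strong second order condition* requires $\xi^T\nabla_xL(w^*)\xi>0$ for all $\xi\ne0$ with $\nabla h(x^*)^T\xi=0$ and $\nabla g_i(x^*)^T\xi=0$ $(i\in I_+)$. The *second order condition* requires this only for those $\xi$ that also satisfy (7).

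Now put $c(w):=(g(x),z)\in\mathbb R^{2m}$ and $\mathcal A:=\{j\mid c_j(w^*)=0\}$. For $K\subseteq\mathcal A$, the closed set $S_K:=\{w\in S\mid c_j(w)=0\ (j\in K)\}$ contains $w^*$. The next definition is modelled on the condition of Fischer and Strasdat [9].

**Definition 2.3** *The* index error bound *holds at $w^*$ if, for all $K\subseteq\mathcal A$ and all $w\in\Omega$ near $w^*$,*

$$\operatorname{dist}(w,S_K)\lesssim\|\Phi(w)\|+\sum_{j\in K}|c_j(w)|. \tag{8}$$

We shall also use a residual that ignores violations of the constraints in $I_{00}$:

$$\nu(w):=\|L(w)\|+\|h(x)\|+\sum_{i\in I_+}|g_i(x)|+\sum_{i\in I}\max\{0,\min\{g_i(x),z_i\}\}.$$

**Proposition 2.4** *Let $w^*\in S$.*

*(a) BD-regularity and the strong second order condition each imply strong noncriticality. The second order condition implies noncriticality.*

*(b) If $w^*$ is noncritical, then the index error bound holds, and $\|x-x^*\|\lesssim\|\Phi(w)\|$ for $w\in\Omega$ near $w^*$.*

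*(c) If $w^*$ is strongly noncritical, then $\|\Phi(w)\|\lesssim\nu(w)$ for $w\in\Omega$ near $w^*$.*

*(d) If $F$, $g$ and $h$ are affine, then the index error bound holds.*

The ordinary error bound in (b) is known [12], and relations among the classical regularity conditions are studied in [11]. We include a proof that covers (b) and (c) together.

**Proof.** (a) Every solution of (6) satisfies $\xi^T\nabla_xL(w^*)\xi=\sum_i\zeta_i\nabla g_i(x^*)^T\xi\le0$. This proves the claims on the second order conditions.

Let $w^*$ be BD-regular. Suppose that a direction $(\hat x,0,\hat z)$ satisfies

$$(\nabla g_i(x^*)^T\hat x,\ \hat z_i)=(\cos\vartheta_i,\ \sin\vartheta_i)\qquad(i\in I_{00}).$$

Approaching $w^*$ along this direction gives an $H\in\partial_B\Phi(w^*)$ with $(\alpha_i,\beta_i)=(1-\cos\vartheta_i,1-\sin\vartheta_i)$ on $I_{00}$. On $I_+$ this pair is $(1,0)$, and outside $I_0$ it is $(0,1)$.

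First take $\hat x=0$ and all $\vartheta_i=\pi/2$. Nonsingularity of $H$ shows that the columns of $\nabla h(x^*)$ and the vectors $\nabla g_i(x^*)$, $i\in I_0$, are linearly independent. Hence every choice of angles can be realized.

Given a solution of (6), the intermediate value theorem provides $\vartheta_i\in[0,\pi/2]$ with

$$(1-\cos\vartheta_i)\nabla g_i(x^*)^T\xi+(1-\sin\vartheta_i)\zeta_i=0\qquad(i\in I_{00}).$$

The corresponding $H$ annihilates $(\xi,\eta,\zeta)$, so $\xi=0$.

(b), (c) Put $N:=\|\Phi\|$ in case (b) and $N:=\nu$ in case (c). By (3), $\nu\lesssim N$ near $w^*$ in both cases. We claim that

$$\|x-x^*\|\lesssim N(w)\qquad\text{for } w\in\Omega\text{ near }w^*. \tag{9}$$

Otherwise there are $w^k\to w^*$ in $\Omega$ such that $t_k:=\|x^k-x^*\|>0$, $N(w^k)=o(t_k)$ and $(x^k-x^*)/t_k\to\xi\ne0$. Then $\nabla h(x^*)^T\xi=0$, and $\nabla g_i(x^*)^T\xi=0$ on $I_+$. Moreover, $z_i^k=o(t_k)$ for all $i$ in

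$$Z:=(I\setminus I_0)\cup\{i\in I_{00}\mid\nabla g_i(x^*)^T\xi>0\}.$$

We also have

$$o(t_k)=L(w^k)=\nabla_xL(w^*)(x^k-x^*)+\nabla h(x^*)(y^k-y^*)-\nabla g(x^*)(z^k-z^*)+o(t_k).$$

Thus $-\nabla_xL(w^*)\xi$ lies in the closure of the cone

$$\{\nabla h(x^*)\eta-\nabla g(x^*)\zeta\mid \zeta_i=0\ (i\in Z),\ \zeta_i\ge0\ (i\in I_{00})\}.$$

This cone is polyhedral, hence closed, so $\xi$ extends to a solution of (6). In case (b), inequality (3) gives $g_i(x^k)\ge-o(t_k)$, so (7) holds as well. In either case we have a contradiction, and (9) follows.

For $K\subseteq\mathcal A$, the set $\{(y,z)\mid(x^*,y,z)\in S_K\}$ is a nonempty polyhedron. It is described by $L(x^*,y,z)=0$, $z\ge0$, $z_i=0$ for $i\notin I_0$, and the equations $z_i=0$ selected by $K$. Hoffman's error bound [10] and (9) therefore give

$$\operatorname{dist}(w,S_K)\lesssim N(w)+\sum_{j\in K}|c_j(w)|.$$

This proves (b). For (c), take $K=\emptyset$ and use the local Lipschitz continuity of $\Phi$.

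(d) Given $w$ near $w^*$, enlarge $K$ to $K'$ by adding, for each $i$, the index of the smaller of $g_i(x)$ and $z_i$. Then $K'\subseteq\mathcal A$. The polyhedron given by $L=0$, $h=0$, $c\ge0$ and $c_j=0$ $(j\in K')$ contains $w^*$ and lies in $S_K$. There are finitely many such polyhedra, so Hoffman's bound and (3) give (8). □

We now introduce the local model of $\|\Phi\|$. Fix $\theta\in\{0,1\}$, $w\in\Omega$ and $H\in\partial_B\Phi(w)$. For a trial point $u=(x',y',z')$ put

$$G_i(u):=g_i(x)+\nabla g_i(x)^T(x'-x),\qquad \ell_i(u):=-\alpha_iG_i(u)-\beta_iz_i' .$$

By (4), $\ell(u)$ is the last block of $\Phi(w)+H(u-w)$. Define

$$R(u):=\Big(\|\Phi(w)+H(u-w)\|^2+\theta\,\|\min\{0,G(u)+\ell(u)\}\|^2\Big)^{1/2}. \tag{10}$$

The function $R$ is convex, and $R^2$ is continuously differentiable. Since $G_i(w)+\ell_i(w)=\|(g_i(x),z_i)\|-z_i\ge0$, the second term in (10) and its gradient vanish at $u=w$. Hence $\frac12R^2$ has value $\Psi(w)$ and gradient $\nabla\Psi(w)$ at $u=w$.

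The nearest solution need not make $R$ small. Following an idea of [2, 9], we use a more distant solution at which all small components of $c$ vanish.

**Lemma 2.5** *(a) Let the index error bound hold at $w^*$. There are $C_1\ge1$ and $\tau_0>0$ with the following property. If $w\in\Omega\setminus S$ is near $w^*$ and $d:=\|\Phi(w)\|\le\tau\le\tau_0$, then some $u\in S$ satisfies*

$$\|u-w\|\le C_1\tau,\qquad R(u)\le C_1\big(\tau^2+d^2/\tau\big).$$

*(b) For each fixed $\bar w\in S$ we have $R(\bar w)\lesssim\|w-\bar w\|^2$ for $w\in\Omega$ near $\bar w$.*

**Proof.** Let $w$ and $u\in S$ vary in a bounded set. The first two blocks of $\Phi(w)+H(u-w)$ are $O(\|u-w\|^2)$, and $G_i(u)=g_i(x')+O(\|u-w\|^2)$. Since $g_i(x')\ge0$, we have $|\min\{0,G_i(u)+\ell_i(u)\}|\le|\ell_i(u)|+O(\|u-w\|^2)$. Consequently,

$$R(u)\lesssim\|u-w\|^2+\sum_{i\in I}\big(\alpha_ig_i(x')+\beta_iz_i'\big). \tag{11}$$

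(a) Let $K:=\{j\mid c_j(w)\le2\tau\}$. For small $\tau_0$ and $w$ near $w^*$ we have $K\subseteq\mathcal A$. By (3), $c_j(w)\ge-2d$ for all $j$. Hence (8) provides $u\in S_K$ with $\|u-w\|\lesssim\tau$.

If $z_i\le2\tau$, then $z_i'=0$. Otherwise (5) gives

$$\beta_iz_i'\le\frac{2d^2}{z_i^2}\,(z_i+\|u-w\|)\lesssim\frac{d^2}{\tau}.$$

The terms $\alpha_ig_i(x')$ are estimated in the same way, and (11) yields the claim.

(b) If $\bar z_i>0$, then (5) gives $\beta_i\lesssim\|\Phi(w)\|^2\lesssim\|w-\bar w\|^2$ near $\bar w$. The same holds for $\alpha_i$ if $g_i(\bar x)>0$. Now apply (11) with $u=\bar w$. □

## 3 Stationary Points of the Simply Constrained Reformulation

A point $w\in\Omega$ is stationary for (2) if and only if

$$\pi(w):=\|w-P_\Omega(w-\nabla\Psi(w))\|$$

vanishes. Theorem 3.1 of [5] excludes stationary points outside $S$ under definiteness assumptions on $\nabla_xL$. The following local counterpart needs no definiteness, and it also controls approximately stationary points.

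**Theorem 3.1** *Let $w^*\in S$.*

*(a) If the index error bound holds at $w^*$, then $\operatorname{dist}(w,S)\lesssim\|\Phi(w)\|\lesssim\pi(w)$ for $w\in\Omega$ near $w^*$. In particular, all stationary points of (2) near $w^*$ solve (1).*

*(b) The estimate $\|x-x^*\|+\operatorname{dist}(w,S)\lesssim\pi(w)$ holds for $w\in\Omega$ near $w^*$ if and only if $w^*$ is noncritical.*

**Proof.** (a) The first inequality is (8) with $K=\emptyset$. Let $d:=\|\Phi(w)\|>0$, and apply Lemma 2.5 (a) with $\tau=4C_1d$. For small $d$ we obtain $u\in S$ with $\|u-w\|\lesssim d$ and $\|\Phi(w)+H(u-w)\|\le d/2$. Therefore

$$\nabla\Psi(w)^T(w-u)=\Phi(w)^TH(w-u)\ge d^2/2 .$$

Put $\hat w:=P_\Omega(w-\nabla\Psi(w))$. The projection inequality gives

$$\nabla\Psi(w)^T(\hat w-u)\le(w-\hat w)^T(\hat w-u)\le(w-\hat w)^T(w-u).$$

Since $\|\nabla\Psi(w)\|\lesssim d$, it follows that

$$d^2/2\le\pi(w)\big(\|\nabla\Psi(w)\|+\|w-u\|\big)\lesssim\pi(w)\,d .$$

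(b) Sufficiency follows from (a) and Proposition 2.4 (b). Conversely, let $(\xi,\eta,\zeta)$ satisfy (6) and (7). For small $t>0$, the point $w(t):=w^*+t(\xi,\eta,\zeta)$ lies in $\Omega$, and $\Phi(w(t))=o(t)$. Hence $t\|\xi\|\lesssim\pi(w(t))\le\|\nabla\Psi(w(t))\|=o(t)$, so $\xi=0$. □

For later use we record a global consequence of the analysis in [5].

**Proposition 3.2** *Let $F$ be monotone, $h$ affine, each $g_i$ concave, and $S\neq\emptyset$. Assume that the Jacobian of $F$ is everywhere positive definite, or that $F$ and $g$ are affine. Then every stationary point of (2) belongs to $S$.*

**Proof.** In the first case $\nabla_xL$ is positive definite on $\Omega$, and [5, Corollary 3.2] applies.

For the second case we use the following fact, which is equation (14) in the proof of [5, Theorem 3.1]: at a stationary point where $\nabla_xL$ is positive semidefinite, all $\varphi(g_i(x),z_i)$ vanish. Such a point is then stationary for $\frac12\|L\|^2+\frac12\|h\|^2$ on $\Omega$. For affine data this function is convex, and its minimum is zero because $S\ne\emptyset$. □

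## 4 Algorithm

Given $w\in\Omega\setminus S$ and $H\in\partial_B\Phi(w)$, we consider the subproblem

$$\min_{u\in\Omega}\ Q(u):=\tfrac12R(u)^2+\tfrac12\rho\|u-w\|^2,\qquad \rho:=\gamma\|\Phi(w)\|^\delta . \tag{12}$$

Its unique solution is denoted by $w^+$, and we put $\Delta w:=w^+-w$.

For $\theta=0$ this is the subproblem of [5], with the forcing function $t\mapsto\gamma|2t|^{\delta/2}$. The equation $\ell_i(u)=0$ can hold although $G_i(u)<0$, and the term that is present for $\theta=1$ penalizes this. That term equals $\min_{v\ge0}\|G(u)+\ell(u)-v\|^2$. So for $\theta=1$, problem (12) is a strictly convex quadratic program with simple bounds and $m$ additional variables.

**Algorithm 4.1**

*(S.0) Choose $w^0\in\Omega$, $\theta\in\{0,1\}$, $\gamma,\delta>0$ and $\sigma,\kappa\in(0,1)$. Set $k:=0$.*

*(S.1) Stop if $w^k$ is stationary for (2).*

*(S.2) Choose $H_k\in\partial_B\Phi(w^k)$, and compute $\Delta w^k$ from (12) with $w=w^k$ and $H=H_k$.*

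*(S.3) Let $t_k$ be the largest $t\in\{1,\kappa,\kappa^2,\dots\}$ with*

$$\Psi(w^k+t\Delta w^k)\le(1-\sigma t^2)\Psi(w^k). \tag{13}$$

*(S.4) Set $w^{k+1}:=w^k+t_k\Delta w^k$, increase $k$ by one, and return to (S.1).*

For $\theta=0$ this is exactly Algorithm 4.1 of [5] with the above forcing function.

**Theorem 4.2** *Let $w\in\Omega\setminus S$. Then $\Delta w=0$ if and only if $w$ is stationary for (2). Moreover,*

$$\nabla\Psi(w)^T\Delta w\le-\tfrac12\rho\|\Delta w\|^2, \tag{14}$$

$$R(w^+)^2\le R(w^+)R(u)+\rho\,\Delta w^T(u-w^+)\qquad\text{for all }u\in\Omega. \tag{15}$$

*Algorithm 4.1 is well defined.*

**Proof.** The first assertion holds because $Q$ is strictly convex and $\nabla Q(w)=\nabla\Psi(w)$. Convexity of $R^2$ gives

$$\Psi(w)=Q(w)\ge Q(w^+)\ge\Psi(w)+\nabla\Psi(w)^T\Delta w+\tfrac12\rho\|\Delta w\|^2,$$

which is (14). For $t\in[0,1]$, convexity of $R$ gives

$$Q(w^+)\le\tfrac12\big((1-t)R(w^+)+tR(u)\big)^2+\tfrac12\rho\|\Delta w+t(u-w^+)\|^2,$$

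with equality at $t=0$. Differentiation at $t=0$ yields (15).

At a nonstationary iterate, the left side of (13) has negative slope at $t=0$ and the right side has slope zero. Hence the line search terminates. □

## 5 Convergence Analysis

The usual proofs of quadratic convergence to nonisolated solutions rest on the estimate $\|\Delta w\|\lesssim\|\Phi(w)\|$ in a whole neighborhood. Here we only obtain $\|\Delta w\|\lesssim\|\Phi(w)\|^{3/4}$. As in [2, 9], such long steps still permit superlinear convergence. The new step is to show that, for $\delta=1$, they cannot persist along a convergent sequence.

### 5.1 Global Convergence

For $\theta=0$ the next result is [5, Theorem 5.2]. The argument extends to $\theta=1$.

**Theorem 5.1** *All accumulation points of a sequence generated by Algorithm 4.1 are stationary for (2).*

**Proof.** The values $\Psi(w^k)$ decrease to some $\Psi^*\ge0$. The claim is clear if $\Psi^*=0$, so let $\Psi^*>0$. Then (13) gives $t_k\to0$.

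Consider a subsequence with $w^k\to w^*$. The damping parameters $\rho_k$ have a positive limit, and $\rho_k\|\Delta w^k\|^2\le2\Psi(w^k)$. We may therefore assume $\Delta w^k\to\Delta w^*$. The step size $t_k/\kappa$ violates (13) for large $k$, so the mean value theorem gives $\nabla\Psi(w^*)^T\Delta w^*\ge0$. By (14), $\Delta w^*=0$.

Along the subsequence, the gradients of the objective functions $Q_k$ in (12) have a common Lipschitz constant. Hence $\nabla Q_k(w^k+\Delta w^k)\to\nabla\Psi(w^*)$. Passing to the limit in the optimality condition of (12), we obtain $\nabla\Psi(w^*)^T(u-w^*)\ge0$ for all $u\in\Omega$. □

### 5.2 Local Convergence

Lemmas 5.2–5.5 are stated under the following assumption.

**(A)** *We have $\delta=1$ and $w^*\in S$. Either $\theta=1$ and the index error bound holds at $w^*$, or $\theta=0$ and $w^*$ is strongly noncritical.*

By Proposition 2.4 (b), the index error bound holds in both cases. We first show that the model controls the true residual.

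**Lemma 5.2** *For $w,u\in\Omega$ near $w^*$,*

$$\|\Phi(u)\|\lesssim D:=R(u)+\|u-w\|^2+\|\Phi(w)\|^2 .$$

**Proof.** Taylor's formula gives $\|L(u)\|+\|h(x')\|\lesssim D$ and $|g_i(x')-G_i(u)|\lesssim D$. If $G_i(u)\ge0$, then (4) and $z_i'\ge0$ imply

$$0\le\min\{G_i(u),z_i'\}\le2|\ell_i(u)|\le2R(u). \tag{16}$$

Let $\theta=1$. If $G_i(u)<0$, then

$$|G_i(u)|=\ell_i(u)-\big(G_i(u)+\ell_i(u)\big)\le|\ell_i(u)|+|\min\{0,G_i(u)+\ell_i(u)\}|\le2R(u).$$

Thus $|\min\{g_i(x'),z_i'\}|\lesssim D$ for all $i$, and (3) proves the claim.

Let $\theta=0$. By (16), $\max\{0,\min\{g_i(x'),z_i'\}\}\lesssim D$ for all $i$. For $i\in I_+$, (5) gives $\beta_i\lesssim\|\Phi(w)\|^2$, and then $\alpha_i\ge1/4$ by (4). Since $\alpha_iG_i(u)=-\ell_i(u)-\beta_iz_i'$, we get $|g_i(x')|\lesssim D$ on $I_+$. Hence $\nu(u)\lesssim D$, and Proposition 2.4 (c) applies. □

From now on we abbreviate

$$d:=\|\Phi(w)\|,\qquad d^+:=\|\Phi(w^+)\|,\qquad s:=\|\Delta w\|,\qquad r:=R(w^+).$$

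The second part of the next lemma is a lower bound: a long step must leave a comparatively large model residual.

**Lemma 5.3** *For $w\in\Omega\setminus S$ near $w^*$,*

$$s\lesssim d^{3/4},\qquad d^+\lesssim d^{5/4}. \tag{17}$$

*Moreover, with $C_1$ from Lemma 2.5,*

$$s\ge2C_1d\quad\Longrightarrow\quad r\gtrsim s^3/d . \tag{18}$$

**Proof.** Take $u$ from Lemma 2.5 (a) with $\tau=d^{3/4}$. Then $Q(w^+)\le Q(u)$ gives $r^2+\gamma ds^2\lesssim d^{5/2}$. Hence $s\lesssim d^{3/4}$ and $r\lesssim d^{5/4}$. Lemma 5.2 now yields $d^+\lesssim r+s^2+d^2\lesssim d^{5/4}$.

Let $s\ge2C_1d$, and apply Lemma 2.5 (a) with $\tau=s/(2C_1)$. This value is admissible by (17). Since $s^3\lesssim d^{9/4}\le d^2$, we obtain $u\in S$ with

$$\|u-w\|\le s/2,\qquad R(u)\lesssim s^2+d^2/s\lesssim d^2/s .$$

Now $\Delta w^T(u-w^+)=\Delta w^T(u-w)-s^2\le-s^2/2$. So (15) gives $\frac12\gamma ds^2\le rR(u)\lesssim rd^2/s$, which proves (18). □

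**Lemma 5.4** *There is a neighborhood $U$ of $w^*$ with the following property. If $w^{k_0}\in U$, then all subsequent step sizes equal one, and Lemmas 5.2 and 5.3 apply to all subsequent steps. The algorithm either stops at a point of $S$ or converges to some $\bar w\in S$. In the latter case, for $k\ge k_0$,*

$$\|\Phi(w^k)\|\lesssim\|w^k-\bar w\|\lesssim\|\Phi(w^k)\|^{3/4}. \tag{19}$$

**Proof.** Choose a ball $B$ of radius $\varepsilon$ about $w^*$ and a constant $C$ such that, for $w\in B\cap\Omega\setminus S$, the preceding lemmas apply to $w$ and $w^+$, and

$$s\le Cd^{3/4},\qquad d^+\le\min\{\tfrac12,\sqrt{1-\sigma}\}\,d .$$

Such a $w$ satisfies $w^+\ne w$, so it is not stationary. Moreover, (13) holds with $t=1$. Define $U$ by

$$\|w-w^*\|+\frac{C\|\Phi(w)\|^{3/4}}{1-2^{-3/4}}<\varepsilon .$$

By induction, the iterates after $w^{k_0}$ stay in $B$, and their residuals are at least halved in every step. If the sequence is infinite, then $\sum_{j\ge k}\|\Delta w^j\|\lesssim\|\Phi(w^k)\|^{3/4}$. This gives convergence to some $\bar w\in S$ and the second inequality in (19). The first follows from the Lipschitz continuity of $\Phi$. □

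The central step is to improve the exponent $3/4$ in (19) to $1$.

**Lemma 5.5** *If the sequence in Lemma 5.4 is infinite, then $\|w^k-\bar w\|/\|\Phi(w^k)\|$ is bounded.*

**Proof.** Put $e_k:=\|w^k-\bar w\|$ and $q_k:=e_k/\|\Phi(w^k)\|$. Both are positive, because the algorithm does not stop. We consider large $k$ only, drop the index $k$, and mark the index $k+1$ by a plus sign. Constants may now depend on $\bar w$. By (19),

$$d\lesssim e,\qquad e^2\lesssim d,\qquad eq^3=e^4/d^3\lesssim1 . \tag{20}$$

*Step 1: upper bounds.* Lemma 2.5 (b) gives $R(\bar w)\lesssim e^2$. From $Q(w^+)\le Q(\bar w)$ we get $s^2\lesssim e^4/d+e^2$, and so $s\lesssim e$ by (20). Inequality (15) with $u=\bar w$ then gives $r^2\lesssim re^2+d\,e\,e^+$. Solving for $r$ and using Lemma 5.2, we obtain

$$r+d^+\lesssim e^2+\sqrt{d\,e\,e^+}=e^2+e\sqrt{e^+/q}. \tag{21}$$

*Step 2: a large ratio is squared.* We claim that there are $\bar q\ge1$ and $c_0\in(0,1]$ such that

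$$q\ge\bar q\quad\Longrightarrow\quad e^+\ge c_0e^2q^3\quad\text{and}\quad q^+\ge c_0q^2 . \tag{22}$$

If $s<e/2$, then $e^+\ge e/2\gtrsim e^2q^3$ by (20).

If $s\ge e/2$ and $q\ge4C_1$, then $s\ge2C_1d$, and (18) gives $r\gtrsim e^3/d=e^2q$. Comparison with (21) yields

$$e^2q\lesssim e^2+e\sqrt{e^+/q}.$$

For large $\bar q$, the first term on the right can be absorbed on the left. Again we obtain $e^+\gtrsim e^2q^3$.

In both cases, (21) now gives

$$\frac1{q^+}=\frac{d^+}{e^+}\lesssim\frac{e^2}{e^+}+\frac{e}{\sqrt{q\,e^+}}\lesssim\frac1{q^3}+\frac1{q^2}.$$

This proves (22).

*Step 3: a large ratio is impossible.* Enlarge $\bar q$ so that $c_0\bar q\ge2$. Suppose that $q_l\ge\bar q$ for an index $l$ so large that (22) and $e_k<1$ hold for all $k\ge l$. By (22) and induction,

$$q_{l+j}\ge\bar q,\qquad c_0q_{l+j}\ge2^{2^j}\qquad(j\ge0).$$

Since $c_0q^3\ge c_0q$ for $q\ge1$, the first inequality in (22) gives $e_{l+j+1}\ge2^{2^j}e_{l+j}^2$. The numbers $E_j:=2^{-j}\log_2e_{l+j}$ therefore satisfy

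$$E_{j+1}\ge E_j+\tfrac12 .$$

This is impossible, because all $E_j$ are negative. Hence $q_k<\bar q$ for all large $k$. □

We can now state the main result.

**Theorem 5.6** *Let $\delta=1$ and $w^*\in S$. Assume one of the following:*

*(i) $\theta=0$, and $w^*$ is strongly noncritical. This holds if $w^*$ is BD-regular or satisfies the strong second order condition.*

*(ii) $\theta=1$, and the index error bound holds at $w^*$. This holds if $w^*$ is noncritical or if $F$, $g$, $h$ are affine.*

*Then there is a neighborhood $U$ of $w^*$ such that, once an iterate of Algorithm 4.1 lies in $U$, all further step sizes equal one, and either the algorithm stops at a KKT point or the following statements hold.*

*(a) The whole sequence converges to a KKT point $\bar w$.*

*(b) The iterates and the residuals converge Q-quadratically:*

$$\|w^{k+1}-\bar w\|=O(\|w^k-\bar w\|^2),\qquad\|\Phi(w^{k+1})\|=O(\|\Phi(w^k)\|^2).$$

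*In particular, an infinite sequence with accumulation point $w^*$ converges Q-quadratically to $w^*$.*

**Proof.** The sufficient conditions in (i) and (ii) come from Proposition 2.4. Lemma 5.4 gives everything except (b). By Lemma 5.5, (21) and $d\lesssim e$,

$$e^+\lesssim d^+\lesssim e^2+e\sqrt{e^+}.$$

Hence $e^+\lesssim e^2$. Since $d\asymp e$ along the sequence, we also get $d^+\lesssim d^2$. □

For monotone problems we obtain a statement for arbitrary starting points. It involves neither a constraint qualification nor strict complementarity.

**Corollary 5.7** *Let $\delta=1$, $F$ monotone, $h$ affine, each $g_i$ concave, and $S\ne\emptyset$. Assume that the Jacobian of $F$ is everywhere positive definite, or that $F$ and $g$ are affine and $\theta=1$. Unless $\|w^k\|\to\infty$, Algorithm 4.1 stops at a KKT point or converges Q-quadratically to one.*

**Proof.** By Theorem 5.1 and Proposition 3.2, a final iterate or an accumulation point belongs to $S$. In the first case it satisfies the strong second order condition, and in the second case Proposition 2.4 (d) applies. Now use Theorem 5.6. □

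The argument also covers general complementarity systems in slack form.

**Corollary 5.8** *Let $w=(v,a,b)$, $\Omega:=\mathbb R^l\times\mathbb R^m_+\times\mathbb R^m_+$ and $c(w):=(a,b)$. Let*

$$\Phi(w):=\big(E(w),\varphi(a_1,b_1),\dots,\varphi(a_m,b_m)\big),$$

*where $E$ has any number of components and a locally Lipschitzian Jacobian. If the index error bound holds at a zero $w^*$ of $\Phi$, then the conclusions of Theorem 5.6 hold for $\theta=0$ and $\delta=1$, with zeros of $\Phi$ in place of KKT points.*

**Proof.** Replace $(L,h)$, $g(x)$ and $z$ by $E$, $a$ and $b$. Proposition 2.1 remains valid. Lemma 2.5 and Theorem 4.2 do not use the special form of $(L,h)$, and the new set $\Omega$ is closed, convex and contains all solutions. Since $G(u)=a'\ge0$ on $\Omega$, inequality (16) holds for every $i$. This proves Lemma 5.2 without the additional term. The proofs of Lemmas 5.3–5.5 and Theorem 5.6 use only these results. □

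### 5.3 The Choice of the Damping Parameter

For smooth unconstrained equations with an error bound, every $\delta\in[1,2]$ gives quadratic convergence [6]. In contrast, $\delta=1$ is the only exponent in $(0,2]$ for which Theorem 5.6 (i) holds. Throughout this subsection, $\theta=0$ and $\gamma=1$.

For $\delta<1$, take $F(x)=x$ on $\mathbb R$ without constraints. Then $x^+=|x|^\delta x/(1+|x|^\delta)$, and the order is $1+\delta$.

For $\delta>1$, take $n=m=2$, $p=0$ and

$$F(x)=x,\qquad g_1(x)=x_1-\tfrac12x_2^2,\qquad g_2(x)=-x_1 . \tag{23}$$

Here $F$ is strongly monotone and $g$ is concave. We have $L(w)=(x_1-z_1+z_2,\ (1+z_1)x_2)$ and $S=\{w\mid x=0,\ z_1=z_2\ge0\}$. The strong second order condition holds at $w^*=0$.

**Theorem 5.9** *Let $1<\delta\le2$, and let $\lambda\in(7/4,2)$ be the positive root of $3\lambda^2=(5-\delta)\lambda+4$. For problem (23) there are starting points arbitrarily close to $0$ from which Algorithm 4.1 takes only unit steps, $w^k\to0$, and*

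$$\lim_{k\to\infty}\frac{\log\|w^{k+1}\|}{\log\|w^k\|}=\lambda .$$

**Proof.** We define a thin region $W$ and use the intermediate value theorem to find a sequence that never leaves it.

*Step 1: the region.* Put

$$\chi(a):=\frac{2a+2-\delta}{3},\qquad \psi(a):=\frac{4+(2-\delta)(1+\chi(a))}{3},\qquad T(a):=\frac{2}{1+\chi(a)} .$$

At $a=a^*:=2/\lambda$ we have $\chi=\lambda-1$, $\psi=\lambda(\lambda-1)$, $T=a^*$ and $|T'|=4/(3\lambda^2)<1/2$. We also have

$$\psi+2(a-\chi)-2=(\lambda-2)^2(\lambda+1)/\lambda>0 .$$

Hence there are a compact interval $J$ centered at $a^*$ and a number $\bar c$ such that, on $J$,

$$0<\chi<1<a<2,\qquad\max\{\chi,\ 2-2(a-\chi)\}<\bar c<\psi<2,\qquad|T'|\le\tfrac12 . \tag{24}$$

For $x_1<0$ and $0<x_2<1$, define $\varepsilon,a,\omega,b,v$ by

$$\varepsilon=x_2,\qquad x_1=-\varepsilon^a,\qquad\omega=\varepsilon^{\chi(a)},\qquad b=x_1^2/\omega^2=\omega\varepsilon^{\delta-2},\qquad v=z_1/\omega .$$

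For a small $\varepsilon_0>0$, let $W$ be the set of points with

$$0<\varepsilon\le\varepsilon_0,\qquad a\in J,\qquad\tfrac14\le v\le1,\qquad|z_1-z_2|\le2|x_1| .$$

All asymptotic statements below are uniform on $W$ as $\varepsilon\to0$. By (24), we have $\varepsilon^2=o(|x_1|)$, $x_1=o(\varepsilon)$, $\varepsilon=o(\omega)$ and $\omega\le b\to0$. Therefore $W\subset\Omega$, and

$$z_i\sim v\omega,\qquad\alpha_i\to1,\qquad\beta_i\sim\frac{b}{2v^2},\qquad\|\Phi(w)\|\sim\varepsilon,\qquad\rho\,\omega\sim b\varepsilon^2 .$$

*Step 2: one iteration.* Up to sign, the components of $\Phi(w)+H\Delta w$ are

$$\begin{aligned}r_1&=x_1^+-z_1^++z_2^+, & r_2&=(1+z_1)x_2^++\varepsilon\Delta z_1,\\ r_3&=\alpha_1\big(x_1^++\tfrac12\varepsilon^2-\varepsilon x_2^+\big)+\beta_1z_1^+,\qquad & r_4&=-\alpha_2x_1^++\beta_2z_2^+ .\end{aligned}$$

The optimality conditions of (12) are

$$r_1+\alpha_1r_3-\alpha_2r_4+\rho\Delta x_1=0,\qquad(1+z_1)r_2-\alpha_1\varepsilon r_3+\rho\Delta x_2=0, \tag{25}$$

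$$\mu_1:=-r_1+\varepsilon r_2+\beta_1r_3+\rho\Delta z_1\ge0,\qquad\mu_2:=r_1+\beta_2r_4+\rho\Delta z_2\ge0, \tag{26}$$

together with $\mu_iz_i^+=0$.

From $Q(w^+)\le Q(0)=O(\varepsilon^\delta\omega^2)$ we get $\Delta w=O(\omega)$ and $r_i=o(\omega)$. Since $\delta>1$, the second equation in (25) gives $r_2=o(\varepsilon\omega)$. Hence $x_2^+=O(\varepsilon\omega)$ and $\varepsilon r_2=o(b\varepsilon^2)$.

The two inequalities in (26) now give $r_1=O\big(b(|r_3|+|r_4|+\varepsilon^2)\big)$. The first equation in (25) then yields $r_3-r_4=o(|r_3|+|r_4|+\varepsilon^2)$. Define $P$ by

$$2P:=\frac{r_3}{\alpha_1}+\frac{r_4}{\alpha_2}=\big(\tfrac12+o(1)\big)\varepsilon^2+\frac{\beta_1z_1^+}{\alpha_1}+\frac{\beta_2z_2^+}{\alpha_2}. \tag{27}$$

Then $P\ge(\frac14+o(1))\varepsilon^2$. It follows that $r_3\sim r_4\sim P$ and $r_1=o(P)$. The formulas for $r_4$ and $r_1$, together with (27), give $x_1^+=O(P)$ and $z_1^+-z_2^+=O(P)$. Adding the two expressions in (26), we obtain

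$$\mu_1+\mu_2=(1+o(1))\frac{bP}{v^2}+\rho(z_1^++z_2^+)-(2v+o(1))\,b\varepsilon^2 . \tag{28}$$

Call $w\in W$ *low* if $\min\{z_1^+,z_2^+\}\le\varepsilon^{\bar c}$. For a low point, both $z_i^+$ are at most $\varepsilon^{\bar c}+O(P)$. By (24), $b\varepsilon^{\bar c}=o(\varepsilon^2)$, so (27) gives $P\sim\varepsilon^2/4$. Hence $z_i^+=O(\varepsilon^{\bar c})=o(\omega)$, and

$$x_1^+\sim-\varepsilon^2/4,\qquad z_1^+-z_2^+\sim x_1^+,\qquad x_2^+\sim v\varepsilon\omega . \tag{29}$$

In particular, $0<\varepsilon^+=o(\varepsilon)$, $a^+=T(a)+o(1)\in J$ and $\omega^+\asymp\varepsilon^{\psi(a)}$. So for a low point, $w^+\in W$ if and only if $\frac14\le v^+\le1$.

*Step 3: the two ends of the region.* If $v=\frac14$, then (28) gives $\mu_1+\mu_2\ge(\frac72+o(1))b\varepsilon^2>0$. Thus one $z_i^+$ vanishes, the point is low, and $z_1^+=O(\varepsilon^2)$. Since $\bar c<\psi<2$, we get $z_1^+<\varepsilon^{\bar c}$ and $v^+<\frac14$.

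If $v=1$, the point cannot be low, for (28) would then give $\mu_1+\mu_2=(-\frac74+o(1))b\varepsilon^2<0$. Hence $z_1^+>\varepsilon^{\bar c}$.

Finally, a point with $z_1^+=\varepsilon^{\bar c}$ is low and has $v^+>1$, because $\bar c<\psi$.

*Step 4: a sequence that stays in $W$.* Call a continuous path in $W$ a *crossing* if $v=\frac14$ at its start and $v=1$ at its end. Crossings exist arbitrarily close to $0$: fix $x$ and let $z_1=z_2=v\omega$.

The map $w\mapsto w^+$ is continuous on $W$, because $\Phi$ is smooth there and (12) is strictly convex. Follow a crossing up to its first point with $z_1^+=\varepsilon^{\bar c}$. All points on this part are low, and by Step 3, $v^+$ passes continuously from below $\frac14$ to above $1$. Therefore some compact subinterval of the parameter interval is mapped to a crossing.

Repeating this argument gives nested compact intervals. A common point of these intervals defines $w^0$ such that the sequence $w^{k+1}:=(w^k)^+$ consists of low points of $W$. Since $\|\Phi(w^+)\|\sim\varepsilon^+=o(\|\Phi(w)\|)$, unit steps are accepted if $\varepsilon_0$ is small. So this is the sequence generated by the algorithm.

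Along it, $\varepsilon_k\to0$ and $|a_{k+1}-a^*|\le\frac12|a_k-a^*|+o(1)$. Thus $a_k\to a^*$. Since $\|w^k\|\asymp\varepsilon_k^{\chi(a_k)}$ and $\|w^{k+1}\|\asymp\varepsilon_k^{\psi(a_k)}$, the ratio of the logarithms tends to $\psi(a^*)/\chi(a^*)=\lambda$. □
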